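\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Elementary Analysis of the Empirical Distance-to-a-Measure\\ by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance-to-a-measure (DTM) is the population version of the nearest-neighbor scores used in anomaly detection. Gu, Akoglu and Rinaldo bounded the uniform error of the empirical DTM by means of the relative Vapnik--Chervonenkis inequalities. In this paper we prove their theorem without empirical process theory. We first observe that their regularity assumption lets us round the distribution to $2n$ fixed points while moving no mass farther than $C/n$. The theorem then follows from the binomial Chernoff bound and a union bound over a fixed finite family of sets. The constants improve slightly, and the dimension-free bound extends from the sample points to the whole support.
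\end{abstract}

\section{Introduction}

Nearest-neighbor (NN) methods call an observation anomalous when it is far from its $k$ closest neighbors. Their scores are empirical versions of the distance-to-a-measure \cite{CCM}, so a statistical guarantee for them requires uniform control of the empirical DTM. Gu, Akoglu and Rinaldo \cite[Theorem 3.5]{GAR} give two such bounds. One is uniform over the query point. The other is restricted to the sample points and does not depend on the dimension.

Earlier finite-sample analyses take two approaches. The first goes through the relative Vapnik--Chervonenkis (VC) inequalities \cite{AST,CGM} for the class of balls, as in \cite{CD}. This is the route of \cite{GAR}, where the inequalities are quoted and a separate leave-one-out argument handles the sample points. The simplest proof of the inequalities that we know is due to Portier \cite{Portier}. It uses a ghost sample, a convexity lemma for self-normalized exponentials, Rademacher signs, and an additional argument for sets containing no observation. The second approach, due to Chazal, Massart and Michel \cite{CMM}, localizes the uniform empirical process at a fixed query point and then covers a compact domain of queries. Their bounds involve the modulus of continuity of a quantile function, and they depend on the domain.

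In this paper, we show that the hypothesis of \cite{GAR} makes the problem finite from the start. There the hypothesis serves only to convert errors in mass into errors in radius. It also implies that the support has a $C/n$-net of at most $2n$ points, and rounding to this net costs less than the error we are trying to bound. The net is not random, so no ghost sample or symmetrization is needed. Query points in the support can be rounded too, so no conditioning or leave-one-out step is needed either. We quote only Chernoff's bound for a single binomial variable and the number of regions cut out by finitely many hyperplanes. The VC route needs that count as well, and our dimension-free bound does not use it.

The individual tools are classical. Deducing a packing bound from a lower bound on the mass of balls is standard in support estimation (see, e.g., \cite{CGLM}), and comparison with a fixed finite family is the idea of bracketing \cite{Blum}. The closing passage from masses to radii, and from radii to the DTM, follows \cite{GAR}.

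\section{Theoretical Analysis}

This section fixes the setting, states the bounds and applies them to anomaly detection. Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{Problem Setup}

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d.\ from a distribution $P$ on $\mathbb R^d$ with support $S$, and let $P_n$ be their empirical measure. We write $B(x,r)$ for the closed Euclidean ball, and we fix $m,\delta\in(0,1)$.

\begin{defn}[$p$-NN radius]
For $p\in(0,1]$, let $r_p(x)=\inf\{r>0:P(B(x,r))\ge p\}$, and define $\hat r_p(x)$ in the same way from $P_n$. For $p\le0$, put $r_p(x)=\dist(x,S)=\lim_{u\downarrow0}r_u(x)$.
\end{defn}

For $p\in(0,1]$ and $r\ge 0$, we have $r_p(x)\le r$ exactly when $P(B(x,r))\ge p$. By the triangle inequality, $r_p$ is $1$-Lipschitz in $x$.

\begin{defn}[DTM \cite{CCM}]
For $1\le q<\infty$, the DTM and the empirical DTM are
\[
d(x)=\Big(\frac1m\int_0^m r_p(x)^q\,dp\Big)^{1/q},\qquad
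\hat d(x)=\Big(\frac1m\int_0^m \hat r_p(x)^q\,dp\Big)^{1/q}.
\]
For $q=\infty$, they are $d=r_m$ and $\hat d=\hat r_m$.
\end{defn}

When $m=k/n$, the score $\hat d(x)$ is the $q$-th power mean of the distances from $x$ to its $k$ nearest observations. Our only hypothesis is assumption (A1) of \cite{GAR}. It is stated there for all real $\eta$, and we keep only the half $\eta\ge0$.

\begin{itemize}
\item \textbf{Assumption (A1):}\\
There are constants $C,\varepsilon_0>0$ such that $P$-almost every $x$ satisfies
\begin{equation}\label{eq:A1}
P(B(x,r_p(x)+\eta))-P(B(x,r_p(x)))\le\varepsilon\ \Longrightarrow\ \eta<C\varepsilon
\end{equation}
for all $p\in(0,m]$, $\varepsilon\in(0,\varepsilon_0)$ and $\eta\ge0$.
\end{itemize}

Let $\mathcal X$ be the closure of the set of such points $x$. It is closed and has full measure, so $\mathcal X\supset S$. Three conventions are implicit in \cite{GAR}, and we spell them out.
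\begin{itemize}
\item The constants do not depend on $p$. The DTM bound is proved there by integrating a bound with one constant $C$ over all $p\in(0,m]$.
\item The supremum over $x$ runs over points where \eqref{eq:A1} holds, since the proof applies \eqref{eq:A1} at the query point. The bound on all of $\mathbb R^d$ is the case $\mathcal X=\mathbb R^d$.
\item The claimed error, divided by $C$, is below $\varepsilon_0$, since the proof substitutes it for $\varepsilon$.
\end{itemize}
Section~\ref{sec:examples} shows that the theorem fails without either of the first two. The remark below removes the third.

\subsection{Uniform bounds for $\hat r_p$ and $\hat d$}

As in \cite{GAR}, set
\[
\beta_n^2=\frac4n\Big((d+1)\log(2n)+\log\frac8\delta\Big),\qquad
\alpha_n^2=\frac4{n-1}\Big(\log(2(n-1))+\log\frac{8n}\delta\Big),
\]
with $\alpha_n,\beta_n>0$. We write $\Delta(\gamma)=\gamma\big(\gamma+\sqrt{m/2}\big)$. Each bound involving $\Delta(\gamma)$ is asserted when $\Delta(\gamma)\le\varepsilon_0$.

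\begin{theorem}\label{thm:r}
Assume (A1). With probability at least $1-\delta$, for all $p\in(0,m]$,
\[
\sup_{x\in\mathcal X}|\hat r_p(x)-r_p(x)|\le C\Delta(\beta_n)
\qquad\text{and}\qquad
\sup_{x\in S}|\hat r_p(x)-r_p(x)|\le C\Delta(\alpha_n).
\]
\end{theorem}

Taking $L^q$ norms in $p$ gives the main result.

\begin{theorem}\label{thm:d}
Assume (A1). With probability at least $1-\delta$, for all $q\in[1,\infty]$,
\begin{align}
\sup_{x\in\mathcal X}|\hat d(x)-d(x)|&\le C\beta_n\big(\beta_n+\sqrt{m/2}\big),\label{eq:res1}\\
\sup_{x\in S}|\hat d(x)-d(x)|&\le C\alpha_n\big(\alpha_n+\sqrt{m/2}\big).\label{eq:res2}
\end{align}
\end{theorem}

The sample lies in $S$ almost surely, so this contains Theorem 3.5 of \cite{GAR}. That theorem has $\sqrt m$ in place of $\sqrt{m/2}$, and a maximum over $X_1,\dots,X_n$ in \eqref{eq:res2}.

Under the same assumption, Theorem~\ref{thm:r} with $p=m=k/n$ yields their Theorems 3.3 and 3.4. The bound in the latter is $C(\alpha_n^2+\alpha_n\sqrt{p'}+1/n)$, where $p'=(k-1)/(n-1)$. For $k\ge2$ we have $m/2\le p'$. For $k=1$ we have $\hat r_p(X_i)=0$, and $r_p(X_i)\le C/n$ by \eqref{eq:lip} below.

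\begin{remark}
Step 1 of the proof, applied with any large $n$, shows that $S$ is bounded. Since (A1) survives an increase of $C$, we may choose $C=C(P)$ with $C\varepsilon_0\ge\diam S$. Both theorems then hold for every $n\ge2$. Indeed, $r_p(x)$ and $\hat r_p(x)$ almost surely lie between $\dist(x,S)$ and $\dist(x,S)+\diam S$, so the bounds are trivial when $\Delta(\gamma)>\varepsilon_0$.
\end{remark}

\subsection{DTM for anomaly detection}

Consider the contamination model $P=(1-\tau)P_0+\tau P_1$, where the normal component $P_0$ and the anomalous component $P_1$ have supports $S_0$ and $S_1$ at distance $D>0$. In \cite{GAR}, separating points outside the sample requires a margin that grows with the dimension. By \eqref{eq:res2}, the dimension-free margin is enough.

\begin{corollary}\label{cor}
Assume (A1) and $0<\tau<m\le1-\tau$. Given $a,b>0$, let $G$ be the set of $x\in S_0$ with $P_0(B(x,r))\ge\min\{1,ar^b\}$ for all $r>0$. Suppose that
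\[
\Big(\frac b{b+q}\Big)^{1/q}\Big(\frac m{a(1-\tau)}\Big)^{1/b}+2C\Delta(\alpha_n)<\Big(1-\frac\tau m\Big)^{1/q}D,
\]
where the factors with exponent $1/q$ equal $1$ if $q=\infty$. Then $\sup_{G}\hat d<\inf_{S_1}\hat d$ with probability at least $1-\delta$.
\end{corollary}

\subsection{Illustrative examples}\label{sec:examples}

If $P$ is uniform on a segment of length $\ell$ in $\mathbb R^d$, then $r\mapsto P(B(x,r))$ is continuous and grows at rate at least $1/\ell$ while its value is in $(0,1)$. Thus (A1) holds with $\mathcal X=\mathbb R^d$, $\varepsilon_0=1-m$ and any $C>\ell$. The assumption is nevertheless restrictive: the net in our proof shows that it forces $S$ to have box dimension at most one.

The assumption cannot be confined to the level $p=m$. Take $m=1/4$ and $P=\frac18\delta_L+\frac78\mathrm{Unif}[0,1]$ with $L>2$. At this level, \eqref{eq:A1} holds for every $x$ with $C=2$ and $\varepsilon_0=1/2$, whatever $L$ is. For $q=1$, however, the error at $x=L$ is of order $L/\sqrt n$ when $L$ is large. When $q=\infty$, one can work under a hypothesis localized near the level $m$. Rounding does not cover that variant, so we treat it in Appendix~\ref{app:local}, which the results above do not use.

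Nor can $\mathcal X$ be replaced by $\mathbb R^d$ when \eqref{eq:A1} holds only almost everywhere. Let $P$ be the equal mixture of the uniform laws on the circles of radii $1$ and $2$ about the origin of $\mathbb R^2$, and let $m=1/2$. For $x\in S$, the function $P(B(x,r))$ is continuous in $r$ and grows at rate at least $1/(8\pi)$ until it reaches $1$, so (A1) holds. But $r_m(0)=1$, while $\hat r_m(0)=2$ with probability $1/2$ for every odd $n$.

\section{Conclusions}

We have derived the uniform DTM bounds of \cite{GAR} from a packing argument and a finite union bound. Assumption (A1) places $P$ within distance $C/n$ of a distribution with at most $2n$ atoms. The two rates then correspond to two counts: balls cut out at most $(2n)^{d+1}$ subsets of the atoms, and balls centered at an atom cut out at most $(2n)^2$.

\appendix

\section{Proof of Theorems}\label{app:proofs}

We use two textbook facts.
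\begin{itemize}
\item \emph{Chernoff's bound} (see \cite[Theorem 2.1]{JLR}). If $nY$ is binomial with parameters $n$ and $a$, then for $s>0$,
\[
\Pr(Y\ge a+s)\le e^{-ns^2/(2(a+s))},\qquad \Pr(Y\le a-s)\le e^{-ns^2/(2a)}.
\]
The second probability is zero if $a=0$.
\item \emph{Regions of an arrangement} (see \cite[Section 6.1]{Mat}). Any $M$ hyperplanes divide $\mathbb R^h$ into at most $\sum_{j\le h}\binom Mj$ open regions. This sum is at most $M^h$ when $M,h\ge2$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:r}}

\begin{proof}
Taking $\eta=C\varepsilon$ in \eqref{eq:A1} gives $P(B(x,r_p(x)+C\varepsilon))>p+\varepsilon$. Hence $p+\varepsilon<1$, and
\begin{equation}\label{eq:lip}
r_{p+\varepsilon}(x)\le r_p(x)+C\varepsilon\qquad(x\in\mathcal X,\ p\le m,\ 0<\varepsilon<\varepsilon_0).
\end{equation}
Here we pass to the closure $\mathcal X$ by continuity in $x$, and to $p\le0$ by letting $u\downarrow0$ in $r_{p+\varepsilon}\le r_{u+\varepsilon}\le r_u+C\varepsilon$.

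We prove the two bounds together, each with failure probability at most $\delta/2$. Let
\[
(T,\gamma,N)=\big(\mathcal X,\beta_n,(2n)^{d+1}\big)\qquad\text{or}\qquad(T,\gamma,N)=\big(S,\alpha_n,(2n)^2\big).
\]
In both cases
\begin{equation}\label{eq:gamma}
n\gamma^2/4\ge\log(4N/\delta).
\end{equation}
This is immediate for $\beta_n$. For $\alpha_n$, put $L=\log(16n(n-1)/\delta)\ge1$ and note that $n\alpha_n^2/4=L+\frac L{n-1}\ge L+\log\frac n{n-1}$. Set $t=\gamma^2/2+\gamma\sqrt{m/2}$. Expanding the square, and using $\gamma^2/2>4/n$ from \eqref{eq:gamma}, we get
\begin{equation}\label{eq:t}
t^2\ge\gamma^2(m+t)/2,\qquad t+4/n\le\Delta(\gamma)\le\varepsilon_0 .
\end{equation}

\textit{Step 1: rounding.} By \eqref{eq:lip} with $p=0$ and $\varepsilon=1/(2n)$, every ball of radius $C/(2n)$ centered in $S$ has mass at least $1/(2n)$. Points of $S$ at mutual distances greater than $C/n$ give disjoint such balls, so there can be at most $2n$ of them. Let $Z$ be a maximal set of this kind. Let $\pi(y)$ be the point of $Z$ nearest to $y$, with ties broken in a fixed order. Maximality gives $\|\pi(y)-y\|\le C/n$ for all $y\in S$.

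For $x\in T$, put $c(x)=x$ in the first case and $c(x)=\pi(x)$ in the second. For $r\ge0$, define
\[
A(x,r)=\{y\in S:\ \pi(y)\in B(c(x),r+2C/n)\}.
\]
The triangle inequality gives
\begin{equation}\label{eq:sandwich}
S\cap B(x,r)\ \subset\ A(x,r)\ \subset\ B(x,r+4C/n).
\end{equation}
These sets do not depend on the sample, and we claim that there are at most $N$ of them. Each is determined by the intersection of $Z$ with a ball centered at $c(x)$. In the second case there are at most $2n$ centers, and each gives at most $2n$ nested nonempty intersections. In the first case, enlarge the ball slightly, keeping the same intersection, so that no point of $Z$ is on its boundary. Now $z\in B(x,R)$ if and only if $\|z\|^2<2\langle x,z\rangle+v$, where $v=R^2-\|x\|^2$. The intersection is therefore determined by the region containing $(x,v)$ in an arrangement of at most $2n$ hyperplanes in $\mathbb R^{d+1}$. This proves the claim.

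\medskip
\textit{Step 2: a union bound.} Call a set $A$ \emph{bad} if
\[
|P_n(A)-P(A)|>t\qquad\text{and}\qquad\min\{P_n(A),P(A)\}\le m .
\]
Fix $A$, and put $a=P(A)$ and $s=\max\{t,a-m\}$. If $A$ is bad, then either $a\le m$ and $P_n(A)\ge a+t$, or else $P_n(A)\le a-s$. We have $a\le m+s$ and $s^2/(m+s)\ge t^2/(m+t)$. So by Chernoff's bound and \eqref{eq:t}, each alternative has probability at most
\[
e^{-nt^2/(2(m+t))}\le e^{-n\gamma^2/4}.
\]
By \eqref{eq:gamma}, the probability that some $A(x,r)$ is bad is at most $2Ne^{-n\gamma^2/4}\le\delta/2$.

\medskip
\textit{Step 3: from masses to radii.} Suppose that no $A(x,r)$ is bad and that the sample lies in $S$. Fix $x\in T$ and $p\in(0,m]$.

By \eqref{eq:sandwich}, the set $A=A(x,r_{p+t}(x))$ has $P(A)\ge p+t$. It is not bad, so $P_n(A)\ge p$. Then \eqref{eq:sandwich} and \eqref{eq:lip} give
\[
\hat r_p(x)\le r_{p+t}(x)+4C/n\le r_p(x)+C(t+4/n).
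\]
Likewise, $A=A(x,\hat r_p(x))$ has $P_n(A)\ge p$, so $P(A)\ge p-t$. By \eqref{eq:sandwich}, $r_{p-t}(x)\le\hat r_p(x)+4C/n$. This also holds if $p\le t$, because $\dist(x,S)\le\hat r_p(x)$. Then \eqref{eq:lip} gives
\[
r_p(x)\le r_{p-t}(x)+Ct\le\hat r_p(x)+C(t+4/n).
\]
Since $t+4/n\le\Delta(\gamma)$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm:d}}

\begin{proof}
For $q<\infty$, the numbers $d(x)$ and $\hat d(x)$ are the $L^q$ norms of $p\mapsto r_p(x)$ and $p\mapsto\hat r_p(x)$ under the uniform law on $(0,m]$. The triangle inequality in $L^q$ gives $|\hat d(x)-d(x)|\le\sup_{0<p\le m}|\hat r_p(x)-r_p(x)|$. For $q=\infty$ this holds by definition. Now apply Theorem~\ref{thm:r}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
For $x\in G$ and $0<p\le m$, we have $r_p(x)\le(p/(a(1-\tau)))^{1/b}$. For $y\in S_1$ and $p>\tau$, we have $r_p(y)\ge D$, since a smaller ball about $y$ misses $S_0$. Taking $L^q$ norms and using the hypothesis gives $\sup_Gd+2C\Delta(\alpha_n)<\inf_{S_1}d$. Both $G$ and $S_1$ lie in $S$, so \eqref{eq:res2} applies.
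\end{proof}

\section{A Variant at a Single Level}\label{app:local}

The next statement makes no assumption on $P$. It gives $|\hat r_m(x)-r_m(x)|\le Ct$ as soon as \eqref{eq:lip} holds at $x$, with $\varepsilon=t$, for the two levels $p=m$ and $p=m-t$. Statements of this kind are known consequences of the relative VC inequalities. We give a direct argument, which applies ghost-sample symmetrization in expectation, as in \cite{Portier}, to the wealth product used in \cite{WR}.

\begin{prop}
Suppose that $0<t\le1-m$ and $t^2\ge\gamma^2(m+t)$. With probability at least $1-\delta/2$, we have $r_{m-t}(x)\le\hat r_m(x)\le r_{m+t}(x)$ for all $x\in\mathbb R^d$ if $\gamma=\beta_n$, and for all $x\in\{X_1,\dots,X_n\}$ if $\gamma=\alpha_n$.
\end{prop}

The quadratic condition holds for the values used in \cite{GAR}, namely $t=\gamma^2+\gamma\sqrt m$ and, when $m=k/n$, $t=\gamma^2+\gamma\sqrt{p'}+1/n$.

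\begin{proof}
For $\lambda=\pm t/(2(m+t))$ and a ball $B$, let $W_B=\prod_i\big(1+\lambda(1_B(X_i)-P(B))\big)$. Suprema over balls may be restricted to rational parameters, so they are measurable. If $X'$ is an independent copy of the sample, then $W_B$ is the conditional mean, given the sample, of
\[
V_B=\prod_i\big(1+\lambda(1_B(X_i)-1_B(X_i'))\big)\ge0 .
\]
Fix both samples and swap each pair $X_i,X_i'$ independently with probability $1/2$. Each $V_B$ has mean $1$ under these swaps. By the count in Step 1, there are at most $(2n)^{d+1}$ different functions $V_B$ of the swaps. Swapping preserves the joint law, so $\mathbb E\sup_BW_B\le\mathbb E\sup_BV_B\le(2n)^{d+1}$.

For balls centered at $X_i$, bound the $i$-th factor by $3/2$ and argue in the same way with the other factors, given $X_i$. Concentric balls cut out at most $2n-1$ subsets of $2n-2$ points, so summing over $i$ bounds the expected supremum by $3n^2$. In both cases $\mathbb E\sup_BW_B\le N$, with $N$ as in \eqref{eq:gamma}.

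Suppose that $B$ is bad in the sense of Step 2, for the present $t$. Put $a=P(B)$, $b=P_n(B)$ and $s=|b-a|>t$, and give $\lambda$ the sign of $b-a$. We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $b-2ab+a^2\le\max\{a,b\}\le m+s$. Therefore
\[
\tfrac1n\log W_B\ge|\lambda|s-\lambda^2(m+s)\ge\frac{t^2}{4(m+t)}\ge\frac{\gamma^2}4 .
\]
By Markov's inequality for each sign of $\lambda$, a bad ball exists with probability at most $2Ne^{-n\gamma^2/4}\le\delta/2$. Otherwise $P_n(B(x,r_{m+t}(x)))\ge m$ and $P(B(x,\hat r_m(x)))\ge m-t$. Together with $\hat r_m(x)\ge\dist(x,S)$, these give the claim.
\end{proof}

\end{document}
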